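\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}[defn]{Example}
\theoremstyle{plain}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{thm}[defn]{Theorem}

\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\textbf{Copulas with many prescribed sub-track sections:\\ resonance, discrepancy and curvature}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how closely a bivariate copula is determined by its sections along $k$ sub-tracks. The copula is assumed to have a density bounded between two positive constants, while the competing copulas are arbitrary. The best-possible bounds for quasi-copulas always have width at least of order $1/k$. For copulas, the width depends on the arithmetic and the curvature of the sections. For every family of sub-diagonals whose gaps have comparable lengths, we determine the width up to a factor $\log^2k$, by an explicit quantity measuring resonance among the offsets. Then, we obtain results without logarithmic loss for three kinds of families. For equally spaced sub-diagonals and a continuous density, both bounds are given asymptotically by a shortest-path problem. For two interlaced arithmetic progressions, the exact order of the width is $k^{-2}$ times the maximal discrepancy of a rotation, and hence at least $k^{-2}\log k$, whereas three explicit progressions attain the optimal order $k^{-2}$. Finally, for equally spaced level curves of a smooth function whose mixed derivative has maximal order of vanishing $m<\infty$, the exact order is $k^{-1-1/(m+2)}$.
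\end{abstract}

\section{Introduction}

By Sklar's theorem, the dependence between two random variables is described by a copula. Quasi-copulas were introduced by \citet{ANS} as the functions that agree with some copula on each track, and \citet{GQRS} characterized them by monotonicity and a Lipschitz condition. They appear whenever dependence is only partly known, because pointwise suprema and infima of sets of copulas are quasi-copulas. We refer to \citet{Nelsen} for background.

The most studied form of partial knowledge is a section along a curve. For a given diagonal section, the smallest copula is the Bertino copula \citep{FN}, and the exact upper bound was found by \citet{KMS}. For a given track section, the lower bound and the quasi-copula upper bound are due to \citet{DDJ} and \citet{ZSX}, and the exact upper bound for copulas is due to \citet{OSZ}. Bounds are also known for a horizontal and a vertical section \citep{DKMS} and for finite grids \citep{Carley}. For values on an arbitrary compact set, \citet{Tankov} gave the best-possible bounds for quasi-copulas. These are valid for copulas, but they need not be sharp.

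\citet{QSS} considered a \emph{sub-diagonal section}, taken along the segment from $(x_0,0)$ to $(1,1-x_0)$. Recently, \citet{XZ} replaced the segment by an increasing curve with the same endpoints, a \emph{sub-track}. For curves lying on or below that segment, they constructed copulas with a prescribed sub-track section and determined the best-possible bounds for quasi-copulas.

Sub-tracks come in families that sweep out the square without crossing. For example, the sub-diagonal sections of the copula of $(U,V)$ give the distributions of $\max\{U-x,V\}$ for different offsets $x$. This raises two questions. How narrow are the best-possible bounds when $k$ sections are prescribed? How does the answer depend on where the sections are placed? For quasi-copulas the position hardly matters: the width is at least of order $1/k$, and every evenly spread family attains this order.

In this paper, we answer both questions for copulas, assuming that the sections come from a copula whose density is bounded between two positive constants. Our main result, Theorem~\ref{thm:main}, concerns \emph{every} set $X$ of $k$ offsets in $[-1,1]$ whose gaps have comparable lengths. If $h$ is the largest gap, the width $w$ of the best-possible bounds satisfies
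\[
R(X)\lesssim w\lesssim R(X)\log^2k .
\]
Here $R(X)$ is the supremum of the products $pL$, with $p\le h$, such that all gaps in some interval of length $L$ are within $ph/L$ of multiples of $p$. Thus, up to logarithms, resonance with a single period is the only obstruction to narrow bounds. At least one logarithm is necessary.

For the following families we determine the exact order. In each case the number of sections is proportional to $n$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Prescribed sections & Order of the width & Theorem\\
\hline
$n(u-v)\in\Z$ & $n^{-1}$ & \ref{thm:main}, \ref{thm:equal}\\
$n(u-v)\in\Z+\{0,\theta\}$ & $n^{-2}\Delta_n^*(\theta)$ & \ref{thm:prog}($i$)\\
$n(u-v)\in\Z+\{0,\sqrt[3]{2},\sqrt[3]{4}\}$ & $n^{-2}$ & \ref{thm:prog}($ii$)\\
$n\Phi(u,v)\in\Z$ & $n^{-1-1/(m+2)}$ & \ref{thm:curved}\\
\hline
\end{tabular}
\end{center}
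Here $\Delta^*_n(\theta)$ is the largest unnormalized discrepancy of an initial segment of $0,\theta,\dots,(n-1)\theta$ modulo one. The function $\Phi$ is smooth with $\Phi_u>0>\Phi_v$, and $m<\infty$ is the maximal order of vanishing of $\Phi_{uv}$. In the first case, for a continuous density, we find the two bounds themselves up to $o(1/n)$. No choice of $k$ tracks beats the order $k^{-2}$. A grid of horizontal and vertical lines attains it trivially, but to attain it with parallel lines one has to control small divisors at all scales. In the third case, the quasi-copula bounds are too wide by a factor of order $k$.

Several ideas come from other fields. The 2-increasing condition is a one-sided wave equation, and small divisors are classical when a wave is prescribed on a curve \citep{John} or at a few instants \citep{Vest,GKCW}. Those works treat exact solutions, whereas we need uniform estimates for a differential inequality whose right-hand side is a measure. The dyadic averaging in the proof of Theorem~\ref{thm:prog}($ii$) is adapted from the bounded flows of \citet[Section 4]{MU}, which build on \citet{Lac}. Measuring the failure of a rectangle to close up on a family of curves, as in Section~\ref{sec:curved}, is a standard device of web geometry.

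The paper is arranged as follows. Section 2 contains the preliminaries, and Section 3 gives two constructions of copulas with the same sections. Section 4 proves the main theorem. Sections 5, 6 and 7 treat equally spaced sub-diagonals, interlaced progressions and curved sub-tracks, respectively. Section 8 concludes.

\section{Preliminaries}

In this section, we fix the terminology and reduce our problem to one about the product copula.

\subsection{Quasi-copula and copula}

Let $\I=[0,1]$ and let $\lambda$ be Lebesgue measure in the plane. The \emph{volume} of a rectangle $B=[u_1,u_2]\times[v_1,v_2]$ under a function $F$ is
\[
V_F(B)=F(u_2,v_2)-F(u_1,v_2)-F(u_2,v_1)+F(u_1,v_1).
\]
Suppose that $F:\I^2\to\I$ satisfies $F(t,0)=F(0,t)=0$ and $F(t,1)=F(1,t)=t$. Then $F$ is a \emph{copula} if all volumes are nonnegative, and a \emph{quasi-copula} if it is nondecreasing and 1-Lipschitz in each variable. We write $\mu_C$ for the measure of a copula $C$, and $\Pi(u,v)=uv$.

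\subsection{Sub-track sections and best-possible bounds}

By a \emph{track} we mean a continuous curve in $\I^2$ along which both coordinates are nondecreasing. This includes the sub-tracks of \citet{XZ} and their mirror images. The \emph{sub-diagonal} with offset $x$ is the line $u-v=x$, where negative offsets are allowed. For $X\subset\R$, put $S_X=\{(u,v)\in\I^2\,|\,u-v\in X\}$.

\begin{defn}
For a copula $C$ and a set $S\subset\I^2$, let $\overline C_S$ and $\underline C_S$ be the pointwise supremum and infimum of all copulas that agree with $C$ on $S$. The \emph{width} of these best-possible bounds is
\[
w(C,S)=\|\overline C_S-\underline C_S\|_\infty .
\]
The width $w_q(C,S)$ is defined in the same way, using all quasi-copulas that agree with $C$ on $S$.
\end{defn}

Throughout the paper, we assume that
\begin{equation}\label{A}
C\text{ has a density }c\text{ with }0<c_0\le c\le c_1<\infty. \tag{A}
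\end{equation}
No condition is imposed on the competing copulas.

\subsection{Notational preliminaries}

We write $a\lesssim b$ or $a=O(b)$ if $|a|$ is at most a constant times $b$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The constants may depend on $c_0$, $c_1$ and on the fixed data $\kappa$, $\theta$ or $\Phi$ of a statement, but never on the number of sections. The distance from $t$ to the nearest integer is $\|t\|$.

\begin{defn}
A continuous function $E:\R^2\to\R$ is \emph{admissible} for $S$ if it vanishes on $S$ and outside $(0,1)^2$, and $V_E(B)\ge-\lambda(B)$ for every rectangle $B$. Equivalently, the last condition says that $E_{uv}\ge-1$ in the sense of distributions. Let $\omega(S)$ be the supremum of $\|E\|_\infty$ over all admissible $E$.
\end{defn}

If $E$ is admissible, then $\Pi+E$ is a copula. Hence $E$ is 1-Lipschitz in each variable, and it is the distribution function of a signed measure $\nu\ge-\lambda$. We have $|\nu|\le\nu+2\lambda$, and the margins of $|\nu|$ have densities at most $2$.

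\begin{lem}\label{lem:red}
For every $S\subset\I^2$, we have $c_0\,\omega(S)\le w(C,S)\le 2c_1\,\omega(S)$.
\end{lem}

\begin{proof}
If $E$ is admissible, then $C+c_0E$ is a copula agreeing with $C$ on $S$. If a copula $D$ agrees with $C$ on $S$, then $(D-C)/c_1$, extended by zero, is admissible.
\end{proof}

\section{Constructions of copulas with the same sections}

In this section, we give two constructions that bound the width from below. The first one uses an empty square. If an open square of side $L$ in $\I^2$ misses $S$, we may move its Lebesgue mass uniformly onto its diagonal. This changes $\Pi$ only inside the square, and by $L^2/4$ at the centre. Hence
\begin{equation}\label{eq:empty}
\omega(S)\ge L^2/4 .
\end{equation}

\begin{prop}\label{prop:univ}
If $S$ is a union of $k$ tracks, then
\[
w(C,S)\ge\frac{c_0}{4(k+1)^2}\qquad\text{and}\qquad w_q(C,S)\ge\frac{c_0}{9(k+1)} .
\]
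\end{prop}

\begin{proof}
Place $k+1$ disjoint open squares of side $1/(k+1)$ along the anti-diagonal of $\I^2$. A track meets at most one of them, so one of them misses $S$. The first inequality follows from \eqref{eq:empty} and Lemma~\ref{lem:red}.

The same argument in $[1/3,2/3]^2$ gives an open square of side $L=1/(3(k+1))$ that misses $S$. Let $T$ be the distance to its complement. On this square, both partial derivatives of $C$ lie in $[c_0/3,1-c_0/3]$. Thus $C\pm c_0T/3$ are quasi-copulas, and they differ by $c_0L/3$ at the centre.
\end{proof}

Conversely, if $X$ meets every closed interval of length $h$ in $[-1,1]$, then the Lipschitz condition gives $w(C,S_X)\le w_q(C,S_X)\le h$.

The second construction hides a wave of period $p$ between the sections.

\begin{prop}\label{prop:wave}
Let $K\ge1$ and $p>0$, and let $Q\subset\I^2$ be a closed square of side $L\ge2Kp$. Let $\Psi(u,v)$ and $a(u)$ be smooth functions on $Q$ such that $\Psi$ takes integer values on $S\cap Q$,
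\[
a',\,-\Psi_v\in\Big[\frac1{Kp},\frac Kp\Big],\qquad|\Psi_u-a'|\le\frac KL,\qquad|\Psi_{uv}|\le\frac K{pL}.
\]
Then $\omega(S)\gtrsim pL$, with a constant depending only on $K$.
\end{prop}

\begin{proof}
Put $b=a-\Psi$ and $G=\cos2\pi a-\cos2\pi b$. Then $G$ vanishes on $S\cap Q$, and $G_u,G_v=O(1/p)$. Since $a$ does not depend on $v$,
\[
|G_{uv}|\lesssim|b_ub_v|+|b_{uv}|\lesssim1/(pL).
\]
Let $\chi$ be a smooth cut-off supported inside $Q$, equal to $1$ on the concentric square $Q'$ of side $L/2$, with derivatives of order $j\le2$ bounded by $O(L^{-j})$. Then $(\chi G)_{uv}=O(1/(pL))$, so $\varepsilon pL\chi G$ is admissible for some $\varepsilon>0$ depending only on $K$. Since $L/2\ge Kp$, we can choose $u$ and then $v$ such that $(u,v)\in Q'$, $a(u)\in\Z$ and $b(u,v)\in\Z+1/2$. At this point $\chi G=2$.
\end{proof}

\section{The best-possible bounds for prescribed sub-diagonal sections}

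In this section, $X\subset[-1,1]$ is a finite set containing $\pm1$; these two offsets carry no information. A \emph{gap} is a closed interval between consecutive points of $X$. Let $h$ be the largest length of a gap. We call $X$ \emph{$\kappa$-regular} if all gaps have length at least $\kappa h$. In that case $X$ has $k\asymp1/h$ points.

\begin{defn}
Let $0<p\le h$, and let $J\subset[-1,1]$ be a closed interval of length $|J|>0$. The pair $(p,J)$ is \emph{resonant} if
\[
\|g/p\|\le h/|J|\quad\text{for the length $g$ of every gap contained in }J .
\]
The \emph{resonance} $R(X)$ is the supremum of $p|J|$ over all resonant pairs.
\end{defn}

Taking $p=|J|=h$ shows that $h^2\le R(X)\le2h$.

\begin{thm}\label{thm:main}
Assume \eqref{A}. If $X$ is $\kappa$-regular and $h\le1/2$, then
\[
R(X)\lesssim w(C,S_X)\lesssim R(X)\log^2(1/h),
\]
with constants depending only on $c_0$, $c_1$ and $\kappa$.
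\end{thm}

By Lemma~\ref{lem:red}, it suffices to estimate $\omega(S_X)$. We start with the lower estimate.

\begin{proof}[Proof of the lower estimate]
For an interval $J\subset[-1,1]$ with midpoint $x$, let $Q_J$ be the square of side $|J|/2$ centred at $((1+x)/2,(1-x)/2)$. It lies in $\I^2$, and $u-v\in J$ on it. Applying \eqref{eq:empty} to the largest gap gives $\omega(S_X)\ge h^2/16$. So we need only consider resonant pairs for which $L=|J|$ exceeds a large constant times $h$.

Choose numbers $\psi(x)$, $x\in X\cap J$, such that $x/p+\psi(x)\in\Z$ and consecutive values differ by at most $h/L$. This is possible by resonance. Join them by rescaled copies of a fixed smooth step function, and extend $\psi$ by constants at both ends. By regularity, $\psi'=O(1/L)$ and $\psi''=O(1/(hL))=O(1/(pL))$. Now apply Proposition~\ref{prop:wave} on $Q_J$, with $\Psi=(u-v)/p+\psi(u-v)$ and $a=u/p$.
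\end{proof}

The upper estimate is carried out through three lemmas. Fix a nonzero admissible $E$, put $n=1/h$, and rescale:
\[
e(x,y)=n^2E(x/n,y/n),\qquad M=\|e\|_\infty,\qquad\ell=1+\sqrt M,\qquad r=n^2R(X)\ge1 .
\]
We have to show that $M\lesssim r\log^2n$. Let $\nu\ge-\lambda$ now denote the measure of $e$. It is carried by $[0,n]^2$, and the margins of $|\nu|$ have densities at most $2n$. The function $e$ vanishes on the lines $x-y\in Y$, where $Y=nX\cup\{\pm(n+1),\pm(n+2),\dots\}$. All gaps of $Y$ have lengths in $[\kappa,1]$.

The first lemma turns the one-sided condition $\nu\ge-\lambda$ into a two-sided one. Its dependence on $M$ will be absorbed at the end.

\begin{lem}\label{lem:mass}
For all intervals $I_1$ and $I_2$,
\[
|\nu|\{(x,y)\,|\,x\in I_1,\ x-y\in I_2\}\lesssim(|I_1|+\ell)(|I_2|+1).
\]
\end{lem}

\begin{proof}
By covering, we may assume that $|I_1|\le\ell$ and $|I_2|\le1$. In the coordinates $s=(x+y)/2$ and $t=x-y$, we have $\partial_x\partial_y=\frac14\partial_s^2-\partial_t^2$ and $dx\,dy=ds\,dt$. Choose a smooth compactly supported $\chi(s)\ge0$ that equals $1$ on the set in question, with $\int\chi\lesssim\ell$ and $\int|\chi''|\lesssim1/\ell$. The continuous function $f(t)=\int\chi(s)e\,ds$ vanishes on $Y$.

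Let $\rho$ be the projection onto the $t$-axis of the positive measure $\chi\cdot(\nu+\lambda)$. Since $M/\ell\le\ell$, there is a constant $A$ such that
\[
\rho=-f''+\Big(\int\chi\,ds+\frac14\int\chi''e\,ds\Big)dt\le-f''+A\ell\,dt .
\]
Fix $t_*\in I_2$ and put $F(t)=f(t)-A\ell(t-t_*)^2/2$. Then $F$ is concave and $\rho\le-F''$. On each side of $I_2$ there are two points of $Y$ at distance at least $1$ from each other and at most $10$ from $t_*$. At these four points $F=O(\ell)$. By concavity, $\rho(I_2)$ is at most the difference of the slopes of the two chords, which is $O(\ell)$. It remains to use $|\nu|\le(\nu+\lambda)+\lambda$.
\end{proof}

We say that a signed measure $\sigma$ on $\R$ has \emph{size} $B$ if $|\sigma|(I)\le B(|I|+\ell)$ for every interval $I$. For $t\in Y$, define a signed measure on $\R$ by
\[
\pi_t(I)=\nu\{(x,y)\,|\,x\in I,\ x-y>t\}.
\]
It has compact support and a density bounded by $2n$, so it has size $2n$.

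\begin{lem}\label{lem:flow}
Let $t,t'\in Y$.

($i$) If $t\le x-y\le t+1$, then $e(x,y)=\pi_t((y+t,x])+O(\ell)$.

($ii$) The measure $\pi_t-\pi_{t'}$ has size $O(1+|t-t'|)$.

($iii$) If $[t,t+g]$ is a gap of $Y$, then $\pi_t-\pi_t(\cdot-g)$ has size $O(1)$.
\end{lem}

\begin{proof}
Since $e(y+t,y)=0$, we have $e(x,y)=\nu((y+t,x]\times(-\infty,y])$. Therefore
\begin{equation}\label{eq:tri}
\pi_t((y+t,x])=e(x,y)+\nu\{(x',y')\,|\,x'\le x,\ y'>y,\ x'-y'>t\}.
\end{equation}
The last set is a triangle with legs of length at most $1$. So ($i$) follows from Lemma~\ref{lem:mass}, and so does ($ii$). For ($iii$), take $y=x-t-g$ in \eqref{eq:tri}. Then $e(x,y)=0$ and
\[
\pi_t((x-g,x])=\int_{t<x'-y'<t+g}\big(\mathbf 1_{x'\le x}-\mathbf 1_{y'+t+g\le x}\big)\,d\nu(x',y').
\]
The left-hand side is the distribution function of $\pi_t-\pi_t(\cdot-g)$. This measure is thus the difference of two images of $\nu$ restricted to the strip, and both have size $O(1)$ by Lemma~\ref{lem:mass}.
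\end{proof}

Choose a point where $|e|=M$, and a gap $[t_0,t_0+g_0]\subset[-n,n]$ containing its offset. For a gap $\gamma\subset[-n,n]$, let $g_\gamma$ be its length and let $d_\gamma=\max\{1,\max_{t\in\gamma}|t-t_0|\}$. Define
\[
\eta(\xi)=\max\Big\{\frac1n,\ \max_\gamma\min\Big\{\|g_\gamma\xi\|,\frac1{d_\gamma}\Big\}\Big\},\qquad\xi\in\R .
\]
Thus $\eta(\xi)$ is large when some gap near $t_0$ is out of phase with the frequency $\xi$. The function $\eta$ is even, subadditive and 1-Lipschitz, and $1/n\le\eta\le1/2$.

\begin{lem}\label{lem:int}
We have
\[
\int_{1/2}^{2n}\Big(\frac1{\eta(\xi)^2}+\frac\ell{\eta(\xi)}\Big)\frac{d\xi}\xi\lesssim r\log^2n+\ell\sqrt r\log n .
\]
\end{lem}

\begin{proof}
Let $\xi\ge1$ and $L=2r\xi$. If $L>n$, then $\eta(\xi)>1/L$. Otherwise $[-n,n]$ contains an interval $J$ of length $L$ with endpoint $t_0$. The pair $(h/\xi,hJ)$ is not resonant, because its product equals $2R(X)$. So some gap $\gamma\subset J$ has $\|g_\gamma\xi\|>1/L$, and $d_\gamma\le L$. In both cases $\eta(\xi)\ge1/(2r\xi)$. Using also $\eta(2\xi)\le2\eta(\xi)$ and the gap $[t_0,t_0+g_0]$, we get
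\begin{equation}\label{eq:eta}
\eta(\xi)\ge\frac1{8r|\xi|}\quad(|\xi|\ge\tfrac12),\qquad\eta(\xi)\ge\kappa|\xi|\quad(|\xi|\le\tfrac12).
\end{equation}

For $0<\varepsilon\le1/2$, let $B_\varepsilon=\{\xi\ge1/2\,|\,\eta(\xi)\le\varepsilon\}$ and $D=\max\{1/2,1/(16r\varepsilon)\}$. By \eqref{eq:eta}, $B_\varepsilon\subset[D,\infty)$. The difference $\xi$ of two points of $B_\varepsilon$ satisfies $\eta(\xi)\le2\varepsilon$, so either $|\xi|\le2\varepsilon/\kappa$ or $|\xi|\ge D$. Hence each interval $[jD,(j+1)D)$ meets $B_\varepsilon$ in a set of diameter at most $2\varepsilon/\kappa$. It follows that
\[
\int_{B_\varepsilon\cap[1/2,2n]}\frac{d\xi}\xi\lesssim\frac\varepsilon D\log n\lesssim\varepsilon\min\{1,r\varepsilon\}\log n .
\]
Now split the integral in the lemma according to $\varepsilon/2<\eta\le\varepsilon$, where $\varepsilon$ runs over the powers of two in $[1/n,1/2]$. We obtain the bound
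\[
\log n\sum_\varepsilon\Big(\frac1\varepsilon+\ell\Big)\min\{1,r\varepsilon\}\lesssim\big(r\log n+\ell\log(2r)\big)\log n,
\]
and $\log(2r)\lesssim\sqrt r$.
\end{proof}

\begin{proof}[Proof of the upper estimate]
By Lemma~\ref{lem:flow}($i$), there is $b\in[0,1]$ such that $F(x)=\pi_{t_0}((x-b,x])$ satisfies $M\le\|F\|_\infty+O(\ell)$. We estimate $F$ by splitting it into frequency bands.

\emph{Step 1: the decomposition.} We use $\hat\sigma(\xi)=\int\exp(-2\pi i\xi s)\,d\sigma(s)$, and write $q^\vee$ for the inverse transform. Fix a smooth $\zeta$ supported in $[-1,1]$ with $\zeta(0)=1$, and put
\[
m(\xi)=\zeta(\xi/n)\int_0^b\exp(-2\pi i\xi s)\,ds .
\]
Then $m$, $m'$ and $m''$ are $O(1/(1+|\xi|))$. The function $\pi_{t_0}*m^\vee$ is a mollification of $F$ at scale $1/n$, and $F$ is $4n$-Lipschitz. So the two differ by $O(1)$.

Let $\xi_0=1/2$ and $\xi_{j+1}=\xi_j+\eta(\xi_j)/4$. For $j\ge1$, let $\varphi_j$ be the piecewise linear hat function on $[\xi_{j-1},\xi_{j+1}]$ with $\varphi_j(\xi_j)=1$, and let $\varphi_{-j}(\xi)=\varphi_j(-\xi)$. Put $\varphi_0=1-\sum_{j\ne0}\varphi_j$. Then
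\[
F=\sum_jF_j+O(1),\qquad F_j=\pi_{t_0}*(m\varphi_j)^\vee .
\]
Only the indices $j=0$ and those with $\xi_{|j|-1}<n$ contribute, and $F_{-j}$ is the complex conjugate of $F_j$ if $\zeta$ is chosen real and even.

We shall use the following elementary estimate. Let $q$ be continuous and supported in an interval of length $O(\delta)$. Suppose that, apart from a bounded number of points, $q$ is smooth and $|q^{(i)}|\le A\delta^{-i}$ for $i=0,1,2$. Two integrations by parts give $|q^\vee(s)|\lesssim A\delta(1+\delta|s|)^{-2}$. Summing over intervals of length $1/\delta$, we obtain
\begin{equation}\label{eq:ker}
\|\sigma*q^\vee\|_\infty\lesssim AB(1+\ell\delta)\quad\text{whenever $\sigma$ has size }B .
\end{equation}

\emph{Step 2: low frequencies.} The function $H(x)=\pi_{t_0}((x-g_0,x])$ is $O(\ell)$ by Lemma~\ref{lem:flow}($i$). Its transform is $\hat\pi_{t_0}m_0$, where $m_0(\xi)=\int_0^{g_0}\exp(-2\pi i\xi s)\,ds$. The support of $\varphi_0$ lies in $[-5/8,5/8]$, where $|m_0|\gtrsim1$. The slopes of $\varphi_0$ are $O(1)$ by \eqref{eq:eta}. Thus $q=m\varphi_0/m_0$ satisfies $\|q^\vee\|_1\lesssim1$, and $F_0=H*q^\vee=O(\ell)$.

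\emph{Step 3: the other frequencies.} Let $j\ge1$ and $\delta=\eta(\xi_j)$. Since $\eta$ is 1-Lipschitz, the support of $\varphi_j$ lies within $\delta/3$ of $\xi_j$, and its slopes are at most $5/\delta$. So \eqref{eq:ker} applies to $q=m\varphi_j$ with $A\lesssim1/\xi_j$. We claim that
\begin{equation}\label{eq:piece}
\|F_j\|_\infty\lesssim\frac{1+\ell\delta}{\delta\,\xi_j}.
\end{equation}
If $\delta=1/n$, this follows from \eqref{eq:ker}, as $\pi_{t_0}$ has size $2n$. Otherwise there is a gap $[t,t+g]$ with $|t-t_0|\le1/\delta$ and $\|g\xi_j\|\ge\delta$. Then
\[
F_j=(\pi_{t_0}-\pi_t)*(m\varphi_j)^\vee+\big(\pi_t-\pi_t(\cdot-g)\big)*\Big(\frac{m\varphi_j}{1-\exp(-2\pi ig\xi)}\Big)^{\!\vee}.
\]
In the first term, the measure has size $O(1/\delta)$ by Lemma~\ref{lem:flow}($ii$). In the second term, the measure has size $O(1)$ by Lemma~\ref{lem:flow}($iii$). Moreover $\|g\xi\|\ge2\delta/3$ on the support of $\varphi_j$, so \eqref{eq:ker} applies to the quotient with $A\lesssim1/(\delta\xi_j)$. This proves \eqref{eq:piece}.

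\emph{Step 4: summation.} The interval $[\xi_j,\xi_{j+1}]$ has length $\delta/4$, and on it $\eta\asymp\delta$ and $\xi\asymp\xi_j$. Hence the right-hand side of \eqref{eq:piece} is comparable to the part of the integral in Lemma~\ref{lem:int} over this interval. Summing over $j$ gives
\[
M\lesssim r\log^2n+(1+\sqrt M)\sqrt r\log n .
\]
Therefore $M\lesssim r\log^2n$, which completes the proof.
\end{proof}

\begin{example}
Start from the offsets $j/n$, $|j|\le n$, with $n\ge4$, and move each interior offset by at most $1/n^2$. The pair $(1/n,[0,1/2])$ remains resonant. So the width still has order $1/n$, as it does for quasi-copulas.
\end{example}

\section{Equally spaced sub-diagonal sections}

In this section, we determine the bounds themselves for $S_n=S_{\Z/n}$, to first order.

For $z\in\I^2$, consider polygonal paths in $\I^2$ from $z$ to the boundary, with sides parallel to the axes. Given $\tau\in[0,1]$, let a side heading left or up cost $\tau\int c\,ds$, and a side heading right or down cost $(1-\tau)\int c\,ds$. Let $d_\tau(z)$ be the infimum of the total cost.

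\begin{thm}\label{thm:equal}
Let $C$ have a continuous positive density on $\I^2$. For $z=(u,v)$, let $\tau$ be the fractional part of $n(u-v)$. Then, uniformly in $z\in\I^2$,
\[
\overline C_{S_n}(z)=C(z)+\frac{d_\tau(z)}n+o\Big(\frac1n\Big),\qquad
\underline C_{S_n}(z)=C(z)-\frac{d_{1-\tau}(z)}n+o\Big(\frac1n\Big).
\]
Consequently, $n\,w(C,S_n)\to2\max_zd_{1/2}(z)$.
\end{thm}

\begin{proof}
The function $d_\tau(z)$ is Lipschitz in $z$, uniformly in $\tau$. It is concave in $\tau$, and the two vertical paths show that $0\le d_\tau\le\min\{\tau,1-\tau\}$. Hence it is jointly continuous. Concavity gives $d_\tau+d_{1-\tau}\le2d_{1/2}$, so the last claim follows from the two expansions. By compactness, it suffices to prove the expansions along a sequence of integers $n\to\infty$ and points $z_n=(u_n,v_n)\to z$ whose fractional parts $\tau_n$ converge to some $\tau\in[0,1]$. Put $h=1/n$.

\emph{Step 1: the estimates.} Let a copula $D$ agree with $C$ on $S_n$, and extend $E=D-C$ by zero. For $z'=(u,v)\in z_n+h\Z^2$, attach a rectangle $B$ to each of the four steps from $z'$ to a neighbouring lattice point $z''$:
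\begin{align*}
\text{up: }&[u-\tau_nh,u]\times[v,v+h],&\text{down: }&[u,u+(1-\tau_n)h]\times[v-h,v],\\
\text{left: }&[u-h,u]\times[v,v+\tau_nh],&\text{right: }&[u,u+h]\times[v-(1-\tau_n)h,v].
\end{align*}
Two corners of $B$ have offsets in $h\Z$, and $V_E(B)=E(z'')-E(z')$. Thus
\[
E(z')-E(z'')\le\mu_C(B).
\]
Fix a path from $z$ to the boundary. Rounding its vertices and adding $o(n)$ steps at its ends gives a lattice path from $z_n$ to a point outside $(0,1)^2$. Adding the inequalities along it, we bound $nE(z_n)$ by a Riemann sum that is independent of $D$ and is at most the cost of the path plus $o(1)$. Therefore $\limsup n(\overline C_{S_n}-C)(z_n)\le d_\tau(z)$. Reversing the path interchanges $\tau$ and $1-\tau$, and gives $\limsup n(C-\underline C_{S_n})(z_n)\le d_{1-\tau}(z)$.

\emph{Step 2: sharpness.} We may assume that $0<\tau<1$. By the definition of $d_\tau$, almost everywhere
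\[
-\tau c\le\partial_vd_\tau\le(1-\tau)c,\qquad-(1-\tau)c\le\partial_ud_\tau\le\tau c .
\]
Fix a small $\varepsilon>0$. Mollifying $(1-2\varepsilon)\max\{d_\tau-\varepsilon,0\}$ gives a smooth $g$ with compact support in $(0,1)^2$, such that $g(z)\ge d_\tau(z)-O(\varepsilon)$ and $g/(1-\varepsilon)$ satisfies the same inequalities.

Let $\sigma$ be the continuous 1-periodic function with $\sigma(0)=0$, slope $1/\tau$ on $(0,\tau)$ and slope $-1/(1-\tau)$ on $(\tau,1)$. Then $c+g_v\sigma'\ge\varepsilon c$ and $c-g_u\sigma'\ge\varepsilon c$ for both values of $\sigma'$. With $s=n(u-v_n)$ and $t=n(v-v_n)$, define
\[
E_n=h\big(\sigma(s)-\sigma(t)\big)\big(g+h\gamma\,\sigma(s)\big),
\]
where $\gamma$ is a smooth uniform approximation of $g_ug_v/c$ with compact support in $(0,1)^2$. The function $E_n$ vanishes on $S_n$. Its mixed derivative is a bounded function, and
\[
c+(E_n)_{uv}=\frac{(c+g_v\sigma'(s))(c-g_u\sigma'(t))}c+\Big(\frac{g_ug_v}c-\gamma\Big)\sigma'(s)\sigma'(t)+O(h).
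\]
The first term is at least $\varepsilon^2c_0$. So $C+E_n$ is a copula if $\gamma$ is a good enough approximation and $n$ is large. Moreover $nE_n(z_n)\to\sigma(\tau)g(z)=g(z)$. Letting $\varepsilon\to0$ proves the first expansion. The second follows on replacing $d_\tau$ by $d_{1-\tau}$ and $\sigma$ by $-\sigma$.
\end{proof}

\begin{example}
For $C=\Pi$, we have $d_\tau(u,v)=\min\{\tau u,\tau(1-v),(1-\tau)v,(1-\tau)(1-u)\}$. Hence $w(\Pi,S_n)\sim1/(2n)$.
\end{example}

\section{Interlaced progressions of sub-diagonal sections}

In this section, $\Theta\subset[0,1)$ is a finite set containing $0$, and $S_n(\Theta)=S_{(\Z+\Theta)/n}$ for integers $n\ge4$. For a finite multiset $A$ on the circle $\R/\Z$, the \emph{discrepancy} is
\[
\Delta(A)=\sup_{J\text{ an arc}}\big|\#(A\cap J)-|J|\,\#A\big| .
\]
Put $\Delta_n^*(\theta)=\max_{1\le m\le n}\Delta(\{0,\theta,\dots,(m-1)\theta\})$. We write $\Var f$ for the total variation of a 1-periodic function over a period, and $\osc f=\sup f-\inf f$. We use the inequalities of Koksma and Erd\H{o}s--Tur\'an \citep[Chapter 2]{KN}. For continuous 1-periodic $f$ and integers $H\ge1$, they state that
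\begin{align}
\Big|\sum_{a\in A}f(x+a)-\#A\int_0^1f\Big|&\le\Delta(A)\Var f,\label{eq:koksma}\\
\Delta(A)&\lesssim\frac{\#A}H+\sum_{q=1}^H\frac1q\Big|\sum_{a\in A}\exp(2\pi iqa)\Big| .\label{eq:ET}
\end{align}

\begin{thm}\label{thm:prog}
Assume \eqref{A}.

($i$) For each fixed $\theta\in(0,1)$, we have $w(C,S_n(\{0,\theta\}))\asymp n^{-2}\Delta_n^*(\theta)$.

($ii$) For $\Theta=\{0,\sqrt[3]2-1,\sqrt[3]4-1\}$, we have $w(C,S_n(\Theta))\asymp n^{-2}$.
\end{thm}

The proof passes through an extremal problem on the circle. Let $\Lambda_n(\Theta)$ be the supremum of $\osc P$ over all 1-periodic, $n$-Lipschitz functions $P$ such that
\begin{equation}\label{eq:P}
\Var\big(P(\cdot+\theta)-P\big)\le1\quad\text{for all }\theta\in\Theta .
\end{equation}

\begin{lem}\label{lem:up}
For every $\Theta$, we have $\omega(S_n(\Theta))\le16\,n^{-2}\Lambda_n(\Theta)$.
\end{lem}

\begin{proof}
Let $E$ be admissible and $e(x,y)=n^2E(x/n,y/n)$. Then $e$ is $n$-Lipschitz in each variable, vanishes when $x-y\in\Z+\Theta$, and its measure satisfies $\nu\ge-\lambda$. These properties are preserved under translation by $(t+j,t)$ with $t\in\R$ and $j\in\Z$. So it suffices to bound $e(x,0)$ for $x\in[0,1]$.

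A unit square with integer corners has $\nu$-measure zero, so $|\nu|([0,2]\times[0,1])\le4$. For $\theta\in\Theta\cup\{1\}$ and $t\in[0,1]$, we have $e(t,t)=e(t+\theta,t)=0$, and hence
\[
e(t+\theta,0)-e(t,0)=-\nu\big((t,t+\theta]\times(0,t]\big).
\]
Each point belongs to the rectangle on the right for an interval of values of $t$. So this function of $t$ has variation at most $8$ on $[0,1]$.

Let $P$ be the periodic extension of $e(\cdot,0)$ from $[0,1]$; note that $P(0)=P(1)=0$. The case $\theta=1$ shows that $P-e(\cdot,0)$ has variation at most $8$ on $[0,2]$. Therefore $P/16$ satisfies \eqref{eq:P}, and $|e(x,0)|\le\osc P\le16\Lambda_n(\Theta)$.
\end{proof}

For two progressions, the converse holds. The construction spreads one profile $P$ from line to line by taking maxima and minima of translates of its derivative.

\begin{lem}\label{lem:low}
For fixed $\theta\in(0,1)$, we have $\omega(S_n(\{0,\theta\}))\gtrsim n^{-2}\Lambda_n(\{0,\theta\})$.
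\end{lem}

\begin{proof}
Enumerate $\Z+\{0,\theta\}$ increasingly as $(t_j)_{j\in\Z}$ with $t_0=0$. The gaps $a_j=t_{j+1}-t_j$ are congruent to $\pm\theta$ modulo one, and $a_{j-1}+a_j=1$. Let $P$ be periodic and $n$-Lipschitz and satisfy \eqref{eq:P}. Put $q_0=P'$ and
\[
q_{j+1}=\min\{q_j,q_j(\cdot-a_j)\}\quad(j\ge0),\qquad q_j=\max\{q_{j+1},q_{j+1}(\cdot+a_j)\}\quad(j<0).
\]
For every $j$, we have $|q_j|\le n$, $q_{j+1}\le q_j$ and $q_{j+1}(\cdot+a_j)\le q_j$.

These operations do not increase the norm $\|q(\cdot+\theta)-q\|_1$ on the circle. Indeed, if $a=\pm\theta$ and $d=q(\cdot+a)-q$, then $q^*=\max\{q,q(\cdot+a)\}=q+d^+$ satisfies
\[
q^*(\cdot+a)-q^*=d^+(\cdot+a)-d^- .
\]
For minima, apply this to $-q$. Thus $\|q_j(\cdot+\theta)-q_j\|_1\le1$ and $\|q_j-q_{j+1}\|_1\le1$ for all $j$.

Let $p_j=q_j-\int_0^1q_j$, and let $P_j$ be a primitive of $p_j$, with $P_0=P$. Then $P_j$ is periodic, and
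\begin{gather}
p_j-p_{j+1}\ge-1,\qquad p_j-p_{j+1}(\cdot+a_j)\ge-1,\label{eq:mono}\\
|P_j(\cdot\pm\theta)-P_j|\le1,\qquad\osc(P_j-P_{j+1})\le2.\label{eq:small}
\end{gather}
The first inequality in \eqref{eq:small} holds because the function has mean zero and variation at most $1$.

Let $\psi_j$ be the hat function on $[t_{j-1},t_{j+1}]$ with $\psi_j(t_j)=1$. Let $\beta(t)=(t-t_j)(t_{j+1}-t)$ on $[t_j,t_{j+1}]$. With a constant $K$ to be chosen, define
\[
e(x,y)=\sum_j\psi_j(x-y)G_j(x,y)-K\beta(x-y),\qquad G_j(x,y)=P_j(x)-P_j(y+t_j).
\]
This function vanishes on all the lines $x-y=t_j$, and $e$ and its first derivatives are $O(n)$. In the sense of distributions,
\[
e_{xy}=-\sum_j\psi_j'(x-y)\big(p_j(x)+p_j(y+t_j)\big)-\sum_j\psi_j''(x-y)G_j+K\beta''(x-y).
\]
On the strip $t_j<x-y<t_{j+1}$, the first term equals
\[
a_j^{-1}\big(p_j(x)-p_{j+1}(x)+p_j(y+t_j)-p_{j+1}(y+t_j+a_j)\big),
\]
which is at least $-2/a_j$ by \eqref{eq:mono}. The second term is carried by the lines. On the line $x-y=t_j$, we have $G_j=0$ and $|G_{j\pm1}|\le1$ by \eqref{eq:small}. So its contribution there is at least $-(a_{j-1}^{-1}+a_j^{-1})\,\delta_{t_j}(x-y)$. Finally, $\beta''=-2+\sum_j\delta_{t_j}$. Taking $K=1/\theta+1/(1-\theta)$, we conclude that $e_{xy}$ is bounded below by a constant depending only on $\theta$.

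Let $\chi\ge0$ be a fixed smooth cut-off supported in $(0,1)^2$ and equal to $1$ on $[1/4,3/4]^2$. Then
\[
E(u,v)=\varepsilon n^{-2}\chi(u,v)\,e(nu,nv)
\]
is admissible for some $\varepsilon=\varepsilon(\theta)>0$, since the terms of $E_{uv}$ containing a derivative of $\chi$ are $O(\varepsilon)$. By \eqref{eq:small}, $e(x,y)=P(x)-P(y)+O(1)$ for $0\le x-y\le1$. Choose $y\in[n/4,n/4+1]$ and $x\in[y,y+1]$ with $P(x)-P(y)=\osc P$. This gives $\omega\ge\varepsilon n^{-2}(\osc P-O(1))$. Since also $\omega\gtrsim n^{-2}$ by \eqref{eq:empty}, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prog}]
($i$) Write $\Delta=\Delta_n^*(\theta)$. By Lemmas~\ref{lem:red}, \ref{lem:up} and \ref{lem:low}, it suffices to show that
\[
\Delta/8\le\Lambda_n(\{0,\theta\})\le2\Delta .
\]
Let $P$ be periodic and $n$-Lipschitz and satisfy \eqref{eq:P}. Applying \eqref{eq:koksma} to $P(\cdot+\theta)-P$ gives $|P(x+m\theta)-P(x)|\le\Delta$ for $m\le n$. Every point of the circle is within $\Delta/n$ of some $x+m\theta$ with $0\le m<n$. Hence $\osc P\le2\Delta$.

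Conversely, choose $m\le n$ for which the maximum $\Delta$ is attained. Let $H$ be a periodic function whose derivative is the measure $\sum_{j<m}\delta_{j\theta}-m\,dx$. Then $\osc H=\Delta$ and $\Var(H(\cdot+\theta)-H)\le2$. Let $\tilde H(x)$ be the mean of $H$ over $[x,x+\delta]$, where $\delta=\Delta/(4n)$. Then $|\tilde H'|\le\Delta/\delta=4n$. Since $H(x)+mx$ is nondecreasing, $\osc\tilde H\ge\Delta-2m\delta\ge\Delta/2$. So $P=\tilde H/4$ gives the lower estimate.

($ii$) The lower estimate is Proposition~\ref{prop:univ}. By Lemma~\ref{lem:up}, it remains to bound $\Lambda_n(\Theta)$. Let $\alpha=\sqrt[3]2$ and $A_N=\{j_1\alpha+j_2\alpha^2\,|\,0\le j_1,j_2<N\}$. Let $T_i$ denote translation of functions by $\alpha^i$, and let $M_N$ be the average of the translations by the elements of $A_N$. If $P$ is periodic and Lipschitz and satisfies \eqref{eq:P}, then \eqref{eq:koksma} gives
\[
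\|(T_i^N-1)M_NP\|_\infty\le N\|M_N(T_i-1)P\|_\infty\le\Delta(A_N)/N,\qquad i=1,2 .
\]
Since $M_{2N}=\frac14(1+T_1^N)(1+T_2^N)M_N$, it follows that $\|M_{2N}P-M_NP\|_\infty\le\Delta(A_N)/N$. We show below that
\begin{equation}\label{eq:disc}
\Delta(A_N)\lesssim N^{3/4}\log^2(2N).
\end{equation}
Then $M_NP\to\int_0^1P$ uniformly, by \eqref{eq:koksma}. Telescoping over the powers of two gives $\osc P\le2\sum_{j\ge0}2^{-j}\Delta(A_{2^j})=O(1)$, as required.

To prove \eqref{eq:disc}, we use two classical facts. For integers $q\ge1$,
\[
\min\{\|q\alpha\|,\|q\alpha^2\|\}\gtrsim q^{-2},\qquad\max\{\|q\alpha\|,\|q\alpha^2\|\}\gtrsim q^{-1/2}.
\]
The first is Liouville's inequality. For the second, let $r_i$ be the integer nearest to $q\alpha^i$ and let $\varepsilon$ be the maximum in question. The nonzero algebraic integer $r_2+r_1\alpha+q\alpha^2$ is $O(q)$, and its two complex conjugates are $O(\varepsilon)$. Its norm is at least $1$ in absolute value, so $q\varepsilon^2\gtrsim1$.

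By \eqref{eq:ET} with $H=N^2$,
\[
\Delta(A_N)\lesssim1+\sum_{q\le N^2}\frac1q\prod_{i=1}^2\min\{N,\|q\alpha^i\|^{-1}\}.
\]
Consider a block $Q\le q<2Q$, and represent the points $(q\alpha,q\alpha^2)$ in $[-1/2,1/2)^2$. They are at distance $\gtrsim Q^{-1/2}$ from each other and from the origin. So, in a grid of suitable mesh $\rho\asymp Q^{-1/2}$ with a vertex at the origin, each cell contains at most one of them, and the four cells at the origin contain none. A coordinate in $[j\rho,(j+1)\rho)$ in absolute value contributes a factor at most $1/(j\rho)$ if $j\ge1$, and $O(\min\{N,Q^2\})$ if $j=0$. The block therefore contributes
\[
\lesssim\frac1Q\Big(\min\{N,Q^2\}+Q^{1/2}\log(2N)\Big)Q^{1/2}\log(2N)\lesssim N^{3/4}\log(2N).
\]
There are $O(\log(2N))$ dyadic blocks, which proves \eqref{eq:disc}.
\end{proof}

\begin{example}
By the theorem of \citet{Schmidt} in its finite form, among the first $n$ initial segments of any sequence on the circle there is one with discrepancy $\gtrsim\log n$. Hence two progressions always leave a width $\gtrsim n^{-2}\log n$. For rational $\theta$, the width has order $1/n$. If $\theta$ is badly approximable, that is, $\|q\theta\|\gtrsim1/q$, then $\Delta_n^*(\theta)\lesssim\log n$ \citep[Chapter 2, Theorem 3.4]{KN}, and the order is exactly $n^{-2}\log n$.

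In the last case the resonance is only of order $n^{-2}$. Indeed, let $(p,J)$ be resonant with $|J|\ge2/n$, and put $\xi=1/(np)\ge1$. Both $\|\theta\xi\|$ and $\|(1-\theta)\xi\|$ are at most $h/|J|$. So the integer $q$ nearest to $\xi$ satisfies $np\lesssim\|q\theta\|\le3h/|J|$, which gives $p|J|\lesssim n^{-2}$. Thus the factor $\log^2(1/h)$ in Theorem~\ref{thm:main} cannot be replaced by $o(\log(1/h))$.
\end{example}

\section{Curved sub-track sections}\label{sec:curved}

In this section, we show that bending the sections also destroys resonance. Let $\Phi$ be a $C^\infty$ function on a neighbourhood of $\I^2$ with $\Phi_u>0>\Phi_v$. Its level sets in $\I^2$ are tracks. We say that $\Phi$ has \emph{type} $m$ if $m\ge0$ is the least integer such that, at every point of $\I^2$, some partial derivative of $\Phi_{uv}$ of order at most $m$ is nonzero. Every analytic $\Phi$ with $\Phi_{uv}\not\equiv0$ has a finite type. Put $S_n^\Phi=\{z\in\I^2\,|\,n\Phi(z)\in\Z\}$.

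\begin{thm}\label{thm:curved}
Assume \eqref{A}. If $\Phi$ has finite type $m$, then for all sufficiently large $n$,
\[
w(C,S_n^\Phi)\asymp n^{-1-1/(m+2)} .
\]
\end{thm}

\begin{proof}
Put $h=1/n$. By the minimality of $m$, there is a point $(u_0,v_0)\in\I^2$ at which all derivatives of $\Phi_{uv}$ of order less than $m$ vanish. Then $\Phi_{uv}=O(L^m)$ on a square $Q\subset\I^2$ of side $L=h^{1/(m+2)}$ containing this point. Take $p=h$, $\Psi=n\Phi$ and $a(u)=n\Phi(u,v_0)$. Since $|\Psi_u-a'|\lesssim nL^{m+1}=1/L$ on $Q$, Proposition~\ref{prop:wave} gives the lower estimate.

For the upper estimate, let $E$ be admissible, with measure $\nu$. We work in a fixed neighbourhood of $\I^2$ on which $\Phi_u$ and $-\Phi_v$ are bounded below. There $E$ vanishes on the whole set $\Sigma=\{\Phi\in h\Z\}$, so
\begin{equation}\label{eq:dist}
|E(z)|\lesssim\operatorname{dist}(\Phi(z),h\Z).
\end{equation}

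\emph{Step 1: a local mass bound.} A square $Q$ of side $h$ meeting $\I^2$ lies in a rectangle $B$ with sides $O(h)$ that has three corners on $\Sigma$. To obtain $B$, move the lower left corner to the left until it reaches $\Sigma$, and then extend the two adjacent sides. Since $V_\Phi(B)=O(h^2)$, \eqref{eq:dist} gives $E=O(h^2)$ at the fourth corner. Hence
\begin{equation}\label{eq:local}
|\nu|(Q)\le\nu(B)+2\lambda(B)\lesssim h^2 .
\end{equation}

\emph{Step 2: a rectangle that closes up.} Let $z=(u,v)\in\I^2$ maximize $|E|$, and put
\[
V(u',v')=\Phi(u',v')-\Phi(u',v)-\Phi(u,v')+\Phi(u,v).
\]
By compactness and the definition of the type, the Taylor polynomial of $V$ at $z$ of degree $m+2$ has a coefficient bounded away from zero, uniformly in $z$. All norms on polynomials of this degree are equivalent, and the remainder is $O(L^{m+3})$ at distance $O(L)$. So for small $L$, the maximum of $|V|$ on the square of side $2L$ centred at $z$ is $\gtrsim L^{m+2}$.

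Now take $L=Ah^{1/(m+2)}$, with a constant $A$ so large that this maximum exceeds $h$. Since $V(z)=0$, the square contains a point $(u',v')$ where $V\equiv\Phi(z)$ modulo $h$. Move $u'$ and $v'$ by $O(h)$ so that $(u',v)$ and $(u,v')$ lie on $\Sigma$. This changes $V$ by $O(hL)$, because $\nabla V=O(L)$. Consequently $\Phi(u',v')$ is within $O(hL)$ of $h\Z$. We have found a rectangle $B$ with sides $O(L)$ and a corner at $z$, such that $\Phi$ is within $O(hL)$ of $h\Z$ at the other three corners.

\emph{Step 3: doubling.} Choose $s=O(h)$ with $(u+s,v)\in\Sigma$, and put $t=-s\Phi_u(z)/\Phi_v(z)$ and $\zeta=(s,t)$. Translation by $\zeta$ changes $\Phi$ by $O(hL)$ at each corner of $B$. By \eqref{eq:dist}, $E=O(hL)$ at the three corners of $B$ other than $z$, and at their translates. The symmetric difference of $B$ and $B+\zeta$ is covered by $O(L/h)$ squares of side $h$. So $V_E(B+\zeta)-V_E(B)=O(hL)$ by \eqref{eq:local}, and hence
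\[
E(z+\zeta)=E(z)+O(hL).
\]
Applying \eqref{eq:local} to the rectangle with opposite corners $z$ and $z+\zeta$ gives
\[
E(z)+E(z+\zeta)=E(u+s,v)+E(u,v+t)+O(h^2).
\]
As $E(u+s,v)=0$, we obtain $2\|E\|_\infty\le\|E\|_\infty+O(hL)$. Thus $\omega(S_n^\Phi)\lesssim hL$, which completes the proof.
\end{proof}

\begin{example}
($i$) Let $\Phi(u,v)=u-v+\gamma\,uv(1-u)(1-v)$ with $0<|\gamma|<4$. For $0<x_0<1$, the level curve $\Phi=x_0$ is a sub-track from $(x_0,0)$ to $(1,1-x_0)$. Since $\Phi_{uv}=\gamma(1-2u)(1-2v)$, the type is $2$. So an arbitrarily slight fixed bending of equally spaced sub-diagonals reduces the order of the width from $n^{-1}$ to $n^{-5/4}$.

($ii$) The function $\Phi(u,v)=\log(2+u-v)$ has type $0$. Its level curves are sub-diagonals whose gaps form a geometric progression, and the width has order $n^{-3/2}$.
\end{example}

\section{Conclusions}

In this paper, we studied the best-possible bounds for copulas that share many sub-track sections with a copula whose density is bounded between positive constants. For sub-diagonals with comparable gaps, the width is determined by the resonance of the offsets, up to a squared logarithm. We found asymptotically exact bounds for equally spaced sub-diagonals when the density is continuous. We also found the exact order for two interlaced progressions, for an optimal family of three progressions, and for equally spaced level curves of finite type. The quasi-copula bounds detect none of these arithmetic and geometric effects on the order.

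Two questions remain open. The best exponent of the logarithm in Theorem~\ref{thm:main} lies between $1$ and $2$, and we have not determined it. We also have no two-sided estimate for general offsets whose gaps are of very different sizes.

\end{document}
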